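\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ZZ{\mathbb{Z}}
\def\ind{\mathbf{1}}
\def\eps{\varepsilon}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Percolation Analysis\\ of the Quality Paradox in Network Security}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A better security product need not attract more users. Lelarge and Bolot observed, in a Local Mean Field (LMF) computation, that improving the protection against contagion can lower its adoption at a fixed price. We ask on which networks this \emph{quality paradox} occurs, whether it can hurt the agents, and how large it can be.

We work in their game. Identical risk-neutral agents, who do not condition on their position, may buy a product that removes a direct risk $p$ and lowers the contagion probability from $a$ to $q$. Adoption is measured at the largest equilibrium. We obtain three results. First, the paradox is impossible on every network of maximum degree $d$ if $(d-1)(1-p)a\le1$. Otherwise it occurs on every triangle-free $d$-regular network, whatever its epidemic threshold. Second, an upgrade from $q$ to $q'<q$ is harmless on all finite networks if and only if $q'=0$ or $q\ge(1-p)a$. On a suitable disconnected network and at a suitable price, any other upgrade takes the infected fraction from nearly $0$ to nearly $1$. In the LMF, no upgrade is harmful. Third, consider an infinite transitive graph with percolation threshold $q_c<1$. In the worst case over $p$, $q$ and the price, perfecting the product can drive away nearly the whole population if and only if $a=q_c$ and the mean cluster size violates the mean-field upper bound. This happens on $\ZZ^2$, and does not happen on regular trees or on $\ZZ^n$ for $n\ge11$.
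\end{abstract}

\noindent\textbf{Keywords:} Network security, Game theory, Technology adoption, Free riding, Percolation, Correlation inequalities.

\section{Introduction}

Improving a product that protects against worms and viruses has two effects on a potential buyer. It makes his own copy more useful. It also makes the copies owned by others more useful, so that fewer infections reach him. If the second effect dominates, the better product is adopted less. The purpose of this paper is to find out when it dominates, and with what consequences.

Lelarge and Bolot \cite{LB} discovered this quality paradox by plotting the adoption curves of their LMF model for an Erd\H{o}s--R\'enyi graph far above its epidemic threshold. Lelarge then showed in the same framework that a monopolist can profit from selling low-quality protection \cite{L09}, and studied when the incentive to invest increases with the number of investors \cite{L12}. Similar effects have been reported for imperfect vaccines \cite{Wu,Cardillo,Steinegger}. The closest analytic result is due to Steinegger et al.\ \cite{Steinegger}. In a well-mixed imitation model, they give a criterion for coverage to rise as quality falls, and show that the extra coverage never makes up for the lost quality. Talam\`as and Vohra \cite{TV} show that an imperfect vaccine can harm everyone, through a different mechanism: agents respond by forming more contacts.

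As far as we know, all earlier results on the paradox rely on a mean-field equation, a tree recursion or simulation. They do not say what happens on a network with short cycles, where the loss probabilities have no usable formula. The usual comparison with a tree does not settle the matter. The incentive to invest is a difference of two loss probabilities that move in the same direction, and we need the sign of its derivative. Our main tool is a differential inequality for this difference, valid on all graphs of bounded degree. It shows that the LMF locates the onset of the paradox exactly on every triangle-free regular graph. We also show that the LMF can be entirely wrong about the harm done by the paradox and about its size.

Section \ref{sec:model} recalls the game, and Section \ref{sec:lmf} treats the LMF as a benchmark. Section \ref{sec:main} states our results for general networks, which we discuss in Section \ref{sec:disc}. The proofs are in the Appendix.

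\section{A model for protection of variable quality}\label{sec:model}

We use the family of games of \cite[Section 5]{LB}. In the notation of that paper, $p^+=p$, $p^-=0$, $q^+=a$, $q^-=q$ and $\ell=1$. Throughout, $p,a\in(0,1)$ and $q\in[0,a]$. A smaller $q$ means a better product.

\subsection{Epidemic model}

A \emph{network} is either a finite graph $G$, or an infinite, connected, locally finite, vertex-transitive graph $G$. We denote by $o$ a typical agent: a uniformly chosen vertex in the first case, and any vertex in the second.

Each agent $i$ carries the data $\xi_i=(D_i,A_i,(U_{ji})_{j\sim i})$. Here $D_i$ is Bernoulli($\gamma$), $A_i$ is Bernoulli($p$), $U_{ji}$ is uniform on $[0,1]$, and all these variables are independent. Agent $i$ is \emph{protected} if $D_i=1$, and is a \emph{source} if $\phi_i=(1-D_i)A_i$ equals $1$. The arrow $j\to i$ is \emph{open} if $U_{ji}\le q$, or if $D_i=0$ and $U_{ji}\le a$. An agent is \emph{infected in} a subgraph $H$ if a path of open arrows in $H$ leads from a source to him. Paths are self-avoiding and may have length zero. We write
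\[
\rho=(1-\gamma)p,\qquad \bar q=\gamma q+(1-\gamma)a,\qquad \hat a=(1-p)a,\qquad \sigma=\max(\hat a-q,0).
\]
A given path of length $k$ starts at a source and is open with probability $\rho\bar q^{\,k}$.

Let $K$ be the number of neighbors of $o$ infected in $G-o$. The loss probabilities of $o$ without and with protection are
\[
p^N=1-(1-p)\EE[(1-a)^K],\qquad p^S=1-\EE[(1-q)^K].
\]
Both are non-increasing in $\gamma$ and non-decreasing in $q$. They are also jointly continuous in the parameters where $\rho>0$. Indeed, explore the open arrows backwards from $o$, one agent at a time, and stop at the first source. More than $n$ steps are needed with probability at most $(1-\rho)^n$, so $p^N$ and $p^S$ are locally uniform limits of polynomials. At $\gamma=1$ we use the limits as $\gamma\uparrow1$, which on a finite graph are the true values.

\subsection{Economic model}

The willingness to pay for protection, called $c^\gamma$ in \cite{LB}, is
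\begin{equation}\label{eq:W}
W(\gamma,q)=p^N-p^S=\EE[f(K)],\qquad f(k)=(1-q)^k-(1-p)(1-a)^k .
\end{equation}
At a price $c>0$, an adoption level $\gamma$ is an \emph{equilibrium} if $W(\gamma,q)\ge c$ whenever $\gamma>0$, and $W(\gamma,q)\le c$ whenever $\gamma<1$. As in the LMF game, agents do not condition on their position. On a transitive graph these are simply the symmetric Nash equilibria.

The cost to an agent in equilibrium is $\min(p^N,c+p^S)$. Hence the best equilibrium is the largest one,
\[
\gamma^*(q)=\max\{\gamma\in[0,1]:W(\gamma,q)\ge c\},\qquad \max\emptyset=0 .
\]
We denote its cost by $C(q)$.

An \emph{upgrade} replaces $q$ by some $q'<q$ and leaves the price unchanged. Given $G$, $p$ and $a$, we say that \emph{the paradox occurs} if $\gamma^*(q')<\gamma^*(q)$ for some upgrade and some price. An upgrade is \emph{harmful} if $C(q')>C(q)$ at some price, and \emph{harmless} otherwise. By the monotonicity of $p^N$ and $p^S$, an upgrade can raise the cost only if it lowers adoption.

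If $W$ is non-increasing in $q$ for every $\gamma$, the paradox does not occur. In the other direction, $W(\cdot,0)=p^N$ is non-increasing. So for $0<\gamma_0\le\gamma_1$,
\begin{equation}\label{eq:test}
W(\gamma_1,q)>W(\gamma_0,0)\ \Longrightarrow\ \gamma^*(q)\ge\gamma_1\text{ and }\gamma^*(0)<\gamma_0\text{ at the price }c=W(\gamma_1,q).
\end{equation}

\section{The Local Mean Field benchmark}\label{sec:lmf}

Consider a degree distribution with generating function $\Psi$, mean $\bar d>0$ and finite variance. Put $\Psi_*=\Psi'/\bar d$, and let $\nu=\Psi_*'(1)$ be the mean excess degree. For $\gamma<1$, the LMF of \cite{LB} sets
\[
p^N=1-(1-p)\Psi(1-ah),\qquad p^S=1-\Psi(1-qh),
\]
where $h=h(\gamma,q)$ is the unique solution in $[0,1]$ of
\begin{equation}\label{eq:h}
h=\Phi(h):=1-\gamma\Psi_*(1-qh)-(1-\gamma)(1-p)\Psi_*(1-ah).
\end{equation}
We again take limits at $\gamma=1$.

\begin{proposition}\label{prop:lmf}
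In the LMF, the paradox occurs if and only if $\nu(1-p)a>1$. No upgrade is harmful.
\end{proposition}

The proof is a direct computation (Appendix \ref{ap:lmf}). Since $1/\nu$ is the epidemic threshold of the LMF, the proposition suggests that the paradox requires a supercritical network and never hurts the agents. We will see that both suggestions are false in general.

\section{The quality paradox on general networks}\label{sec:main}

\subsection{When the paradox occurs}

For a network with at least one edge, let $d_o$ be the degree of $o$. Put $\bar d=\EE[d_o]$ and $\nu=\EE[d_o(d_o-1)]/\bar d$, and let $t$ be the mean number of triangles containing an edge.

\begin{proposition}\label{prop:onset}
\leavevmode
\begin{itemize}
\item[(i)] If $G$ has maximum degree at most $d$ and $(d-1)(1-p)a\le1$, then $W(\gamma,q)$ is non-increasing in $q$ for every $\gamma$. The paradox does not occur.
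\item[(ii)] If $(\nu-at)(1-p)a>1$, the paradox occurs.
\end{itemize}
In particular, on every triangle-free $d$-regular network the paradox occurs if and only if
\[
(d-1)(1-p)a>1 .
\]
\end{proposition}

The proof is in Appendix \ref{ap:onset}. The threshold is the same for a random regular graph of large girth, a hypercube, a complete bipartite graph and a cubic lattice of the same degree, although epidemics behave very differently on these graphs. On $\ZZ^2$, for small $p$, the paradox starts at $a=1/3$, whereas the epidemic threshold is $1/2$.

Part (i) leaves no room for a lossy estimate. On the $d$-regular tree with $(d-1)\hat a=1$, the two effects of quality cancel to first order in $1-\gamma$ for every $q<\hat a$; see (\ref{eq:lin}). We must therefore show that no arrangement of cycles tips the balance.

\begin{remark}
Part (i) extends to the heterogeneous risk-averse agents of \cite{LB}. Such an agent invests when his cost is below $m(p^N)-m(p^S)$, where $m(x)$ is what he would pay to escape a loss of probability $x$. An increasing concave utility makes $m$ increasing and concave. By (i), as $q$ grows the interval $[p^S,p^N]$ moves to the right and does not get longer. So the threshold of every agent is non-increasing in $q$.
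\end{remark}

\subsection{When the paradox hurts}

\begin{proposition}\label{prop:harm}
Fix $p$ and $a$, and consider finite networks, not necessarily connected.
\begin{itemize}
\item[(i)] If $q'=0$ or $q\ge(1-p)a$, the upgrade from $q$ to $q'$ is harmless on every network.
\item[(ii)] Let $0<q'<q<(1-p)a$ and $\eps\in(0,1)$. There are a disjoint union of trees and cliques and a price with the following properties. With quality $q$, the largest equilibrium has expected infected fraction at most $\eps$ and cost at most $p+\eps$. With quality $q'$, every equilibrium has expected infected fraction and cost at least $1-\eps$.
\item[(iii)] Some upgrade is harmful on some $d$-regular network if and only if $(d-1)(1-p)a>1$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{ap:harm}. Parts (i) and (ii) classify all upgrades, and the upgrade in (ii) can be arbitrarily small.

The mechanism in (ii) is as follows. On a tree, a rare infection arrives through a single neighbor, and the product has a good chance of stopping it. On a clique it arrives through many neighbors at once, and an imperfect product is useless against it. So demand is sustained by the trees, while most of the damage occurs on the cliques. The upgrade makes the trees so safe that demand falls, and the cliques are then overrun.

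\subsection{How large the paradox is}

Let $G$ now be an infinite transitive network of degree $d$. We measure the paradox by the largest share of the population that can be lost by making the product perfect:
\[
\Delta(a)=\sup_{p,\,c,\,q}\big(\gamma^*(q)-\gamma^*(0)\big)\in[0,1].
\]
The value $\Delta(a)=1$ means that, for suitable parameters, almost everybody buys an imperfect product and almost nobody buys the perfect one at the same price.

For bond percolation on $G$ with parameter $x$, let $\mathcal C$ be the cluster of $o$. Let $\chi(x)$ be its mean size, $\theta(x)$ the probability that it is infinite, and $q_c$ the critical parameter. We say that $G$ has \emph{mean-field susceptibility} if $\sup_{x<q_c}(q_c-x)\chi(x)<\infty$.

\begin{proposition}\label{prop:size}
Let $G$ be an infinite transitive network with $q_c<1$.
\begin{itemize}
\item[(i)] For $a>q_c$ we have $\Delta(a)\ge q_c/a$.
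\item[(ii)] For $a\ne q_c$ we have $\Delta(a)<1$.
\item[(iii)] If $G$ has mean-field susceptibility, then $\sup_{a\le q_c}\Delta(a)<1$. Otherwise,
\[
\lim_{a\to q_c}\Delta(a)=\Delta(q_c)=1 .
\]
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{ap:size}. Together with Proposition \ref{prop:onset}, it gives three different behaviors.
\begin{itemize}
\item On the $d$-regular tree with $d\ge3$, $\Delta$ vanishes up to $q_c=1/(d-1)$, and its right limit there is $1$.
\item On $\ZZ^n$ with $n\ge11$, the susceptibility is mean-field \cite{AN,FH}. So $\Delta$ is positive for $a>1/(2n-1)$, stays bounded away from $1$ up to $q_c$, and jumps there.
\item On $\ZZ^2$ we have $q_c=1/2$, and $\chi(x)$ diverges at least as fast as a power of $(1/2-x)^{-1}$ with exponent larger than one \cite{Kesten}. So $\Delta$ vanishes up to $1/3$, is positive beyond, and tends to $1$ as $a\uparrow1/2$. Adoption can collapse almost entirely on a network that is subcritical even when nobody is protected.
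\end{itemize}

\section{Discussion}\label{sec:disc}

In the LMF, the onset of the paradox for small $p$ coincides with the epidemic threshold. Our results separate the two. On a triangle-free regular network, the onset is decided by the first two generations of an outbreak, and a vendor needs only $d$, $p$ and $a$ to know whether an upgrade can lose customers. The size of the loss depends on the large-scale geometry, down to the rate at which the mean cluster size diverges.

The LMF rules out harmful upgrades because a single number $h$ determines both the incentive to invest and the damage. On a general network the incentive and the damage can come from different places. An upgrade may then need to be accompanied by a lower price or a subsidy.

Three questions remain open. For irregular networks and networks with triangles, the two conditions of Proposition \ref{prop:onset} leave a gap. Our harmful examples are disconnected, and we do not know whether an upgrade can be harmful on a transitive graph. Finally, we have not treated agents who adapt their decision to their position in the network.

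\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:lmf}}\label{ap:lmf}

Let $\gamma<1$. The function $\Phi$ is concave and $\Phi(0)=\rho>0$, so $\Phi'(h)<1$. Differentiating (\ref{eq:h}) gives
\[
0\le(1-\Phi'(h))\,\partial_qh=\gamma h\Psi_*'(1-qh)\le\gamma\nu h .
\]
Since $\Psi_*(1-ah)\le\Psi_*(1-qh)$, we also have
\[
\partial_qW\le\bar d\,\Psi_*(1-qh)\,(\sigma\,\partial_qh-h).
\]
Suppose that $\nu\hat a\le1$. If $\gamma\nu\sigma=0$, then $\sigma\partial_qh=0$. Otherwise
\[
1-\Phi'(h)\ge1-\Phi'(0)=1-\nu\hat a+\gamma\nu\sigma\ge\gamma\nu\sigma,
\]
so $\sigma\partial_qh\le h$. In both cases $\partial_qW\le0$, and there is no paradox.

Now fix $q$ with $\nu q<1$ and let $\gamma\to1$. We have $h\le\rho+\Phi'(0)h$ and $\Phi'(0)\to\nu q$, so $h=O(\rho)$. Linearizing gives
\begin{equation}\label{eq:lin}
W(\gamma,q)=p+\rho\,\bar d\,\frac{\hat a-q}{1-\nu q}+o(\rho).
\end{equation}
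If $\nu\hat a>1$, the fraction is strictly increasing in $q$, and the paradox occurs by (\ref{eq:test}).

Finally, let $q'<q$, $\gamma=\gamma^*(q)$ and $h=h(\gamma,q)$. The formulas for $p^N$ and $p^S$ are non-decreasing in $h$ and $q$, so it suffices to show that $h(\gamma^*(q'),q')\le h$. The solution of (\ref{eq:h}) is continuous and non-increasing in $\gamma$, non-decreasing in $q$, and independent of $q$ at $\gamma=0$. This settles the case $\gamma=0$. If $\gamma>0$, it gives $h(\gamma,q')\le h\le h(0,q')$, so $h(\gamma',q')=h$ for some $\gamma'$. Then $W(\gamma',q')\ge W(\gamma,q)\ge c$. Hence $\gamma^*(q')\ge\gamma'$, and the claim follows.

\subsection{Proof of Proposition \ref{prop:onset}}\label{ap:onset}

\begin{lemma}\label{lem:f}
For integers $0\le j\le k$, we have $f(k)-f(k-j)\le\sigma j(1-q)^{k-1}$. In particular,
\begin{equation}\label{eq:EK}
W(\gamma,q)\le p+\sigma\,\EE[K].
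\end{equation}
\end{lemma}

\noindent\emph{Proof.} Put $i=k-j$. The function $x\mapsto1-(1-x)^j$ is concave and vanishes at $0$, so $(1-p)(1-(1-a)^j)\le1-(1-\hat a)^j$. Using also $(1-a)^i\le(1-q)^i$, we get
\begin{align*}
f(k)-f(i)&=(1-p)(1-a)^i\big(1-(1-a)^j\big)-(1-q)^i\big(1-(1-q)^j\big)\\
&\le(1-q)^i\big((1-q)^j-(1-\hat a)^j\big)\le\sigma j(1-q)^{k-1}.
\end{align*}
For (\ref{eq:EK}), take $j=k$ and note that $f(0)=p$. \hfill$\square$

\paragraph{Part (i).}
Fix $o$ and $\gamma<1$, and put $b=d-1$ and $H=G-o$. We may assume that $G$ is finite, because $K$ is the increasing limit of its values on the balls around $o$. The direct effect of quality on $W$ is
\[
I=\EE\big[K(1-q)^{K-1}\big].
\]
We bound the indirect effect by a multiple of this same quantity. As in the differential inequalities of Aizenman and Barsky \cite{AB}, we trade pivotal arrows for pivotal sources. The extra difficulty is that $f$ is not monotone and that the weight $(1-q)^{K-1}$ has to be recovered exactly.

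\emph{Step 1: a bound on infection probabilities.}
Let $y$ be the supremum of $\PP(x\text{ is infected in }F)$ over all finite graphs $F$ of maximum degree at most $d$ and all vertices $x$ of degree at most $b$ in $F$. If $x$ is infected but is not a source, it has an open arrow from a neighbor infected in $F-x$. That neighbor has degree at most $b$ in $F-x$, and its infection there is independent of $\xi_x$. Hence
\[
y\le\rho+b\big(\gamma q+(1-\gamma)\hat a\big)y .
\]
If $\sigma>0$, the right side equals $\rho+b\hat ay-b\gamma\sigma y$. Since $b\hat a\le1$, we obtain
\begin{equation}\label{eq:y}
b\gamma\sigma y\le\rho ,
\end{equation}
which is trivially true also when $\sigma=0$.

\emph{Step 2: the derivative.}
For a vertex $w$ of $H$ and a neighbor $v$ of $o$, let $E_{wv}$ be the event that an open path in $H$ leads from $w$ to $v$ and that $v$ is not infected in $H-w$. For $v=w$ this is the sure event. Define
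\begin{itemize}
\item $J_w=\sum_{v\sim o}\ind_{E_{wv}}$;
\item $K_w$, the value taken by $K$ when $w$ is forced to be a source;
\item $L_w$, the number of neighbors of $w$ infected in $H-w$.
\end{itemize}
None of $E_{wv}$, $J_w$, $K_w$, $L_w$ depends on $\xi_w$. We have $K=K_w$ if $w$ is infected in $H$, and $K=K_w-J_w$ otherwise.

Give each agent $w$ his own parameter $q_w$. Conditionally on the data of the other agents, $w$ is infected in $H$ with probability
\[
1-\gamma(1-q_w)^{L_w}-(1-\gamma)(1-p)(1-a)^{L_w}.
\]
The chain rule and Lemma \ref{lem:f} therefore give
\begin{align}
\partial_qW&=-I+\gamma\sum_w\EE\Big[L_w(1-q)^{L_w-1}\big(f(K_w)-f(K_w-J_w)\big)\Big]\nonumber\\
&\le-I+\gamma\sigma\sum_{v\sim o}\sum_w\EE\big[L_w\ind_{E_{wv}}(1-q)^{K_w-1}\big].\label{eq:der}
\end{align}

\emph{Step 3: removing $L_w$.}
We claim that
\begin{equation}\label{eq:harris}
\EE\big[L_w\ind_{E_{wv}}(1-q)^{K_w-1}\big]\le by\,\EE\big[\ind_{E_{wv}}(1-q)^{K_w-1}\big].
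\end{equation}
Let $B$ be the set of vertices with an open path to $v$ in $H-w$, with $B=\emptyset$ if $v=w$. Condition on $B$ and on $(\xi_i)_{i\in B}$. The event $\{B=B_0\}$ depends only on the arrows into $B_0$, so the remaining data keep their product law.

If $v\ne w$, the event $E_{wv}$ says that $B$ contains no source and receives an open arrow from $w$. It is thus determined by the conditioning. Suppose that $E_{wv}$ holds. No vertex of $B$ is infected in $H-w$, so
\[
L_w=\sum_{x\sim w,\ x\notin B\cup\{o\}}\ind\{x\text{ is infected in }H-w-B\}.
\]
The sum has at most $b$ terms, because $w$ has a neighbor in $B$ if $v\neq w$, and is adjacent to $o$ if $v=w$. Each term has conditional mean at most $y$, because $x$ has lost its neighbor $w$.

As functions of the remaining independent variables $1-D_i$, $A_i$ and $-U_{ji}$, the variable $L_w$ is non-decreasing and $(1-q)^{K_w-1}$ is non-increasing. By Harris' inequality \cite{Harris}, the conditional mean of their product is at most the product of their conditional means. This proves (\ref{eq:harris}).

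\emph{Step 4: making $w$ a source.}
The variable $\phi_w$ has mean $\rho$ and is independent of $(E_{wv},K_w)$. Moreover $K=K_w$ when $\phi_w=1$. Hence
\[
\rho\,\EE\big[\ind_{E_{wv}}(1-q)^{K_w-1}\big]=\EE\big[\phi_w\ind_{E_{wv}}(1-q)^{K-1}\big].
\]
Next, for each neighbor $v$ of $o$,
\[
\sum_w\phi_w\ind_{E_{wv}}\le\ind\{v\text{ is infected in }H\}.
\]
Indeed, if some term is nonzero then $v$ is infected in $H$. Fix a shortest open path in $H$ from a source to $v$. On $E_{wv}$ this path contains $w$, and its only source is its first vertex. So at most one term is nonzero. Summing over $v$ gives
\[
\rho\sum_{v\sim o}\sum_w\EE\big[\ind_{E_{wv}}(1-q)^{K_w-1}\big]\le I .
\]
Combining this with (\ref{eq:der}) and (\ref{eq:harris}), we arrive at
\[
\partial_qW\le-\Big(1-\frac{b\gamma\sigma y}{\rho}\Big)I .
\]
By (\ref{eq:y}), the right side is at most $0$. The case $\gamma=1$ follows by taking limits.

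\paragraph{Part (ii).}
Take $\gamma=1-\eps^2$ and $q\in\{0,\eps\}$ with $\eps$ small. Then $\rho=p\eps^2$ and $\bar q=q+O(\eps^2)$. Call a \emph{chain} an open path in $G-o$ from a source to a neighbor of $o$. Since degrees are bounded, each of the following events has probability $O(\rho\eps^2)$, by a union bound:
\begin{itemize}
\item there is a chain of length at least $2$;
\item there are two sources within distance $2$ of $o$;
\item two chains of length $1$ start at the same source.
\end{itemize}
Let $Z$ be the number of chains of length at most $1$. Let $Z'$ be the number of chains of length $1$ that start at a neighbor of $o$. Outside the three events above, $K=Z$ and $(Z,Z')$ is $(0,0)$, $(1,0)$ or $(2,1)$. We have $f(1)-f(0)=\hat a-q$ and $f(2)-2f(1)+f(0)=q^2-a\hat a$. So outside these events,
\[
f(K)=p+(\hat a-q)Z+(q^2-a\hat a)Z' .
\]
All these variables are bounded, $\EE[Z]=\rho\bar d(1+\nu\bar q)$ and $\EE[Z']=\rho\bar d\,t\bar q$. Therefore
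\[
W(\gamma,q)=p+\rho\bar d\,\Big(\hat a+q\big(\hat a(\nu-at)-1\big)+O(\eps^2)\Big).
\]
If $\hat a(\nu-at)>1$, then $W(\gamma,\eps)>W(\gamma,0)$ for small $\eps$, and (\ref{eq:test}) applies.

For a triangle-free $d$-regular network we have $\nu=d-1$ and $t=0$, which gives the last assertion.

\subsection{Proof of Proposition \ref{prop:harm}}\label{ap:harm}

\paragraph{Part (i).}
On a finite network $W(1,\cdot)=p$. So if $c\le p$, then $\gamma^*=1$ for every quality. If $\gamma^*(q)=0$, adoption cannot fall either. By (\ref{eq:EK}), this is the case when $q\ge\hat a$ and $c>p$. It remains to treat $q'=0$ with $\gamma^*(q)>0$. Then $C(q)=c+p^S\ge c\ge C(0)$.

\paragraph{A first-order expansion.}
For $j\ne o$, let $M_j$ be the number of neighbors of $o$ that can be reached from $j$ in $G-o$ along arrows with $U\le q$. On a fixed finite network, two or more agents are unprotected with probability $O((1-\gamma)^2)$. So as $\gamma\to1$,
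\begin{equation}\label{eq:first}
p^S=\rho\,\alpha(q)+o(\rho),\qquad W=p+\rho\big((1-p)\beta(q)-\alpha(q)\big)+o(\rho),
\end{equation}
where
\[
\alpha(q)=\EE\sum_{j\ne o}\big(1-(1-q)^{M_j}\big),\qquad\beta(q)=\EE\sum_{j\ne o}\big(1-(1-a)^{M_j}\big).
\]
On a disjoint union, $W$, $p^S$, $\alpha$ and $\beta$ are the averages of their values on the parts, weighted by the numbers of agents. Any rational weights can be obtained by taking several copies of each part.

\paragraph{Part (ii).}
Put $q''=(q+q')/2$. Fix a rational $s\in(0,\eps/3]$ and $\Lambda$ with $e^{-\Lambda}\le\eps/3$.

\emph{The trees.} Fix an integer $z$ with $zq^2>1$. Let $T$ be the complete $z$-ary tree of depth $k$, and put
\[
\Gamma(x)=\frac1{|T|}\sum_{i\ne j}x^{\mathrm{dist}(i,j)-1}\ge1 ,
\]
where the sum is over ordered pairs. We have $|T|\le2z^k$, and at least $z^{2k}/2$ ordered pairs of leaves are at distance $2k$. Hence $\Gamma(q)\ge(zq^2)^k/4\to\infty$ as $k\to\infty$. Degrees are bounded, so for every $r$ we have $\Gamma(q'')\le O_r(1)+(q''/q)^r\Gamma(q)$. It follows that $\Gamma(q'')=o(\Gamma(q))$. We can thus choose integers $n=n(k)\to\infty$ with
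\begin{equation}\label{eq:n}
\Gamma(q'')=o(n),\qquad n=o(\Gamma(q)).
\end{equation}
On a tree $M_j\le1$, so (\ref{eq:first}) gives, for fixed $k$ and $\gamma\to1$,
\[
W_T(\gamma,q)=p+\rho(\hat a-q)\Gamma(q)+o(\rho).
\]
By (\ref{eq:EK}) and a union bound over paths,
\[
W_T(\gamma,q')\le p+\rho\,\Gamma(q'')\qquad\text{if }1-\gamma\le q''-q' .
\]

\emph{The cliques.} Let $Q$ be the clique on $n$ vertices. Let $\pi=1-(1-\rho)^{n-1}$ be the probability that $Q-o$ contains a source. Since $f\ge0$,
\[
W_Q(\gamma,q)\ge p(1-\pi)\ge p-n\rho .
\]
Given that $Q-o$ contains a source, the arrows out of one such source with $U\le q'$ show that $K$ dominates a Binomial$(n-2,q')$ variable. The conditional mean of $(1-q')^K$ is therefore at most $\eta=(1-q'^2)^{n-2}$. So with quality $q'$,
\[
W_Q(\gamma,q')\le p-\pi(p-\eta),\qquad p^S_Q\ge\pi(1-\eta).
\]

\emph{The network.} Put a share $s$ of the agents in copies of $T$ and the others in copies of $Q$. Take $k$ large.

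Consider first quality $q'$, and suppose that $\rho(n-1)\le\Lambda$. Then $1-\gamma\le\Lambda/(p(n-1))\le q''-q'$. By concavity, $\pi\ge1-e^{-\rho(n-1)}\ge\rho(n-1)/(2\Lambda)$. Since $\eta\to0$, (\ref{eq:n}) gives
\[
W(\gamma,q')-p\le\rho\Big(s\Gamma(q'')-\frac{(1-s)(p-\eta)(n-1)}{2\Lambda}\Big)\le0 .
\]
So at any price $c>p$, every equilibrium $\gamma>0$ satisfies $\rho(n-1)>\Lambda$. The same holds for $\gamma=0$, because $p(n-1)>\Lambda$. In every equilibrium, therefore,
\[
p^N\ge p^S\ge(1-s)(1-e^{-\Lambda})(1-\eta)\ge1-\eps .
\]
Both the expected infected fraction and the cost are at least $p^S$.

Consider now quality $q$. As $\gamma\to1$,
\[
W(\gamma,q)-p\ge\rho\big(s(\hat a-q)\Gamma(q)-n\big)+o(\rho),
\]
and the coefficient of $\rho$ is positive by (\ref{eq:n}). Choose $\gamma_1<1$ with $W(\gamma_1,q)>p$ and $(1-\gamma_1)|G|\le\eps$, and set $c=W(\gamma_1,q)$. Then $\gamma^*(q)\ge\gamma_1$. At this equilibrium, the network contains a source with probability at most $\eps$. So the expected infected fraction is at most $\eps$, and $C(q)\le p^N\le p+\eps$.

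\paragraph{Part (iii).}
Put $b=d-1$. If $b\hat a\le1$, all upgrades are harmless by Proposition \ref{prop:onset}(i). Assume that $b\hat a>1$.

For $q>0$, let $R(q)=(1-p)\beta(q)/\alpha(q)$. Suppose that $R(q)>1$ and let $c\downarrow p$. By (\ref{eq:first}), $\gamma^*(q)$ tends to $1$ from below and $W(\gamma^*(q),q)=c$. Hence
\[
C(q)=c+p^S=c+(1+o(1))\frac{c-p}{R(q)-1}.
\]
It is therefore enough to find a $d$-regular network and $0<q'<q\le a$ with $1<R(q')<R(q)$.

Let $\alpha_0$ and $\beta_0$ be the values of $\alpha(1/b)$ and $\beta(1/b)$ on the complete bipartite graph of degree $d$. There $M_j\ge2$ with positive probability, and $1/b<a$. Strict concavity of $x\mapsto1-(1-x)^M$ for $M\ge2$ gives $\beta_0/\alpha_0<ab$. Consequently
\[
\psi(\mu)=(1-p)\,\frac{\beta_0+\mu da}{\alpha_0+\mu d/b}
\]
increases strictly to $b\hat a>1$ as $\mu\to\infty$. Fix an integer $\mu$ with $\psi(\mu/2)>1$.

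There are finite $d$-regular graphs of arbitrarily large girth \cite{ES}. For fixed $q<1/b$, as the girth tends to infinity,
\[
\alpha(q)\to\frac{dq}{1-bq},\qquad\beta(q)\to\frac{da}{1-bq}.
\]
Indeed, for each fixed $r$, the paths in $G-o$ of length at most $r$ that end at a neighbor of $o$ eventually have distinct starting points, and there are $db^k$ of them of each length $k\le r$. The longer paths contribute at most $\sum_{k>r}d(bq)^k$.

For a small rational $\delta>0$, set $q=(1-\delta)/b$ and $q'=(1-2\delta)/b$. Put a share $\mu\delta$ of the agents in copies of a $d$-regular graph of large girth, and the others in complete bipartite graphs of degree $d$. Let the girth tend to infinity, and then let $\delta\to0$. Then $R(q)\to\psi(\mu)$ and $R(q')\to\psi(\mu/2)$. So $1<R(q')<R(q)$ for a suitable choice.

\subsection{Proof of Proposition \ref{prop:size}}\label{ap:size}

We use two facts about bond percolation $\mathbf P_x$ on an infinite transitive graph. First, $\chi(x)<\infty$ for $x<q_c$, and $\chi(x)\to\infty$ as $x\uparrow q_c$ \cite{AN,AB,DCT}. Second, $\theta$ is continuous on $(q_c,1]$ \cite{Schonmann}. We also need the following case of Kuulasmaa's comparison theorem \cite{Kuulasmaa}.

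\begin{lemma}\label{lem:comp}
Suppose that $(1-x_2)^k\le\gamma(1-q)^k+(1-\gamma)(1-a)^k\le(1-x_1)^k$ for $0\le k\le d$. Then for every set $S$ of vertices,
\[
\mathbf P_{x_1}(\mathcal C\cap S\ne\emptyset)\le\PP(\text{an open path leads from $S$ to }o)\le\mathbf P_{x_2}(\mathcal C\cap S\ne\emptyset).
\]
\end{lemma}

\noindent\emph{Proof.} It suffices to work on a finite subgraph. Fix all arrows except those into one vertex $i$. A path uses at most one arrow into $i$. So the event is either already decided, or says that at least one of some $k\le d$ given arrows into $i$ is open. We can thus replace the arrows by independent ones of parameter $x_1$ or $x_2$, one vertex at a time, and the probability moves in the required direction. With independent arrows, a backward exploration from $o$ needs to examine each edge in at most one direction. The set it finds has the law of $\mathcal C$. \hfill$\square$

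\medskip
By Jensen's inequality we may take $x_2=\bar q$. The existence of an open path starting at $j$ and ending at a given agent is independent of $\phi_j$. So any agent is infected with probability at most $\rho\chi(\bar q)$. Since $\sigma\le(1-p)(a-q)$, inequality (\ref{eq:EK}) gives
\begin{equation}\label{eq:up}
W(\gamma,q)\le p+(1-p)p\,d\,(1-\gamma)(a-q)\chi(\bar q)
\end{equation}
for $\gamma<1$, where the last term is read as $0$ if $q=a$. The upper bounds derived from (\ref{eq:up}) below extend to $\gamma=1$ by continuity.

\paragraph{Lower bounds on $\Delta$.}
Let $q<\min(a,q_c)$. For $1\le k\le d$,
\[
f(k)\ge(1-q)^k-(1-a)(1-q)^{k-1}\ge(a-q)(1-q_c)^{d-1}.
\]
The set of vertices with a path to $o$ along arrows with $U\le q$ has the law of $\mathcal C$ under $\mathbf P_q$, and is independent of the sources. If it contains a source other than $o$, then $K\ge1$. So $\PP(K\ge1)\ge\mathbf E_q[1-(1-\rho)^{|\mathcal C|-1}]$, and Fatou's lemma gives
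\[
\liminf_{p\to0}W(\gamma,q)/p\ge(1-\gamma)(a-q)(1-q_c)^{d-1}(\chi(q)-1).
\]
On the other hand, (\ref{eq:up}) gives $W(\gamma,0)/p\le1+d\chi((1-\gamma)a)$. By (\ref{eq:test}), we conclude that $\Delta(a)\ge\gamma_1-\gamma_0$ whenever $0<\gamma_0<\gamma_1<1$ and
\begin{equation}\label{eq:crit}
(1-\gamma_1)(a-q)(1-q_c)^{d-1}(\chi(q)-1)>1+d\chi\big((1-\gamma_0)a\big).
\end{equation}

Let $a>q_c$. For $\gamma_0>1-q_c/a$, the right side of (\ref{eq:crit}) is finite. For any $\gamma_1<1$, the left side tends to infinity as $q\uparrow q_c$. This proves (i).

Suppose next that the susceptibility is not mean-field, and fix $0<\gamma_0<\gamma_1<1$. Then some $q<q_c$ satisfies (\ref{eq:crit}) with $a=q_c$. The left side is continuous in $a$ and the right side is non-decreasing in $a$. So the same $q$ works for all $a\le q_c$ close enough to $q_c$. Letting $\gamma_0\to0$ and $\gamma_1\to1$, and using (i) for $a>q_c$, proves the second half of (iii).

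\paragraph{Upper bounds on $\Delta$.}
Put $\zeta(\gamma,q)=\EE[1-(1-a)^K]$, so that $W=p+(1-p)\zeta-p^S$. Considering the event that one given neighbor of $o$ is a source, we get
\begin{equation}\label{eq:half}
W(1/2,0)\ge p+(1-p)pa/2 .
\end{equation}
Below we write $\gamma=\gamma^*(q)$, and use that $c\le W(\gamma,q)$ when $\gamma>0$.

\emph{The case $a\le q_c$.} Let $\kappa(a)=\sup_{x<a}(a-x)\chi(x)\ge a$, and suppose that it is finite. Since $a-\bar q=\gamma(a-q)$, inequality (\ref{eq:up}) gives
\[
W(\gamma,q)\le p+(1-p)p\,d\,\kappa(a)\,\frac{1-\gamma}{\gamma}.
\]
If $1-\gamma\le a/(4d\kappa(a))$, then $\gamma\ge1/2$, and the right side is at most $W(1/2,0)$ by (\ref{eq:half}). In that case $\gamma^*(0)\ge1/2$. Hence
\[
\Delta(a)\le1-\frac{a}{4d\kappa(a)} .
\]
For $a<q_c$ we have $\kappa(a)\le\chi(a)<\infty$, which proves (ii) in this range. Under mean-field susceptibility, $\kappa(a)\le\kappa(q_c)<\infty$ for all $a\le q_c$. Also $\Delta(a)=0$ for $a\le1/d$, by Proposition \ref{prop:onset}(i). This proves the first half of (iii).

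\emph{The case $a>q_c$.} Put $\delta=1/(4d)$. We first show that there is $\gamma_0\in(0,1/2]$ such that
\begin{equation}\label{eq:zeta}
\zeta(\gamma_0,0)\ge(1-\delta)\,\zeta(0,0)\qquad\text{for all }p\in(0,1).
\end{equation}
As $p\to0$, we have $\zeta(0,0)=\mathbf E_a[1-(1-p)^{|\mathcal C|-1}]\to\theta(a)>0$. By continuity of $\theta$, there are $x<a$ and $p_0>0$ such that $\theta(x)\ge(1-\delta)\zeta(0,0)$ for $p\le p_0$.

For all small $\gamma_0$, Lemma \ref{lem:comp} applies with adoption $\gamma_0$, quality $0$ and $x_1=x$. Take for $S$ larger and larger spheres around $o$. We find that, with probability at least $\theta(x)$, an infinite open path ends at $o$. All its vertices are unprotected, since the product is perfect. The $A_i$ are independent of the arrows, so almost surely one of these vertices other than $o$ is a source. Thus $\zeta(\gamma_0,0)\ge\theta(x)$, which gives (\ref{eq:zeta}) for $p\le p_0$.

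On the compact set $(p,\gamma_0)\in[p_0,1]\times[0,1/2]$, the function $\zeta(\gamma_0,0)$ is positive, and it is continuous by the exploration argument of Section \ref{sec:model}. So (\ref{eq:zeta}) also holds for all $p\ge p_0$ when $\gamma_0$ is small.

Now suppose that $\gamma\ge1-\delta$. If $q\le\delta$, then $d\bar q\le1/2$, so $\chi(\bar q)\le2$ by counting paths. Then (\ref{eq:up}) and (\ref{eq:half}) give $c\le W(1/2,0)$. If $q>\delta$, then $p^S\ge q\,\PP(K\ge1)\ge\delta\,\zeta(\gamma,q)$. Since $\zeta(\gamma,q)\le\zeta(0,0)$, inequality (\ref{eq:zeta}) gives
\[
c\le W(\gamma,q)\le p+(1-p)(1-\delta)\,\zeta(0,0)\le W(\gamma_0,0).
\]
In both cases $\gamma^*(0)\ge\gamma_0$. Therefore $\Delta(a)\le1-\min(\delta,\gamma_0)<1$, which completes the proof of (ii).

\end{document}
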